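# How Many Distributions Does a Second-Order Lower Bound Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokov and Morton bound the expectation of a convex function from below by the least of its expectations under four distributions, built from a mean $m_1$, a variance $\sigma^2$ and a support interval $[a,b]$. We ask how many fixed distributions such a bound needs if it is to retain a fraction $\theta$ of the variance. The number depends only on $\theta$ and $R=(m_1-a)(b-m_1)/\sigma^2$, and we determine it within absolute constants for all $R>1$ and $0<\theta<1$. There is a transition at $\theta=1/2$. For fixed $\theta<1/2$ and $R\to\infty$, the number is asymptotic to $\log R/\log(1/(2\theta))$. For $\theta\ge1/2$ and $R\ge2$, it has order $(\log R)^2/(1-\theta)^3$. We also find an optimal pair of distributions. For $d$ independent components with common data, retaining more variance in every component than Edirisinghe's bound requires $2^d$ distributions. As $d\to\infty$ and then $R\to\infty$, the cost per component is $(\log R)^{\max\{1,\,3-1/\theta\}+o(1)}$.

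*Key words:* stochastic programming approximations; generalized moment problems; convex order

*MSC2020 subject classification:* Primary: 90C15; secondary: 60E15

## 1. Introduction

This paper concerns lower bounds on $Ef(\xi)$ when $f$ is convex and only the mean, the variance and a bounded interval containing $\xi$ are known. The bounds have the form
$$L_{\mathcal Q}(f)=\min_{Q\in\mathcal Q}E^Qf,$$
where $\mathcal Q$ is a finite family of distributions chosen independently of $f$. In a stochastic program, such a family is valid for all first-stage decisions at once, and minimizing the bound amounts to solving $|\mathcal Q|$ scenario problems.

Jensen's bound uses one distribution. So does the second-order bound of Edirisinghe [3]. Its univariate version is given by the greatest convex-order minorant of the moment class, known in risk theory as the stop-loss minimal distribution (Hürlimann [4]). One distribution can therefore do no better. Dokov and Morton [2], the closest earlier work, improve on it with families of two and four distributions. They observe that their distributions have too small a variance, and suggest that further branching might give tighter bounds.

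For one given $f$, the sharp bound is the value of a generalized moment problem; see Karr [6] and Kuhn et al. [7]. Convex-order approximation of given distributions is studied by Jourdain and Pagès [5], and bounds for stochastic programs are surveyed by Narum et al. [10]. We know of no earlier result on the number of distributions required for a prescribed accuracy.

We measure accuracy by requiring $L_{\mathcal Q}(f)$ to be at least the sharp bound for variance $\theta\sigma^2$, for every convex $f$. Edirisinghe's bound achieves $\theta=1/R$. We show that the four distributions of [2] achieve at most $R^{-1/2}$, whereas the best $k$ distributions achieve $R^{-1/k}$ up to a factor of four. On a long interval, reaching $\theta=1/2$ squares the order of the family's size. For fixed $R$, the best relative loss $1-\theta$ has order $k^{-1/3}$.

Section 2 turns the question into a covering problem in the plane, and §3 solves that problem within constants. Two exact results are proved in §4. Section 5 treats independent components and shows that, for $\theta\ge1/2$ and large $R$, the componentwise construction used in [2] is exponentially larger than necessary. Section 6 is a summary.

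## 2. A covering problem

Normalize so that the mean is $0$, the variance is $1$ and the interval is $[-\alpha,\beta]$. Then $R=\alpha\beta$. We assume $R>1$ and put $\Lambda=\log R$. Convex functions are taken to be continuous.

For $0<\tau\le1$, let $\mathcal P_\tau$ be the set of centered distributions on $[-\alpha,\beta]$ with variance $\tau$, and let
$$G_\tau(f)=\min_{P\in\mathcal P_\tau}E^Pf.$$
The minimum is attained by a distribution with at most three atoms [6].

For $0<\theta<1$, call a finite family $\mathcal Q$ of distributions on $[-\alpha,\beta]$ a *$\theta$-family* if
$$G_\theta(f)\le L_{\mathcal Q}(f)\le G_1(f)\qquad\text{for all convex }f. \tag{1}$$
Let $N(\theta)$ be the least size of a $\theta$-family.

We write $Q\preceq P$, and say that $P$ *dominates* $Q$, if $E^Qf\le E^Pf$ for all convex $f$. For centered distributions this is equivalent to $C_Q\le C_P$, where $C_Q(t)=E^Q(\xi-t)^+$ (Müller and Stoyan [9, §1.5]). We use three more pieces of notation:

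- $qQ$ is the distribution of $q\xi$ under $Q$;
- $[-\hat u,\hat v]$ is the smallest interval supporting $Q$;
- $D(u,v)$ is the centered distribution on $\{-u,v\}$, whose variance is $uv$.

For centered $Q$, consider the following linear image of the epigraph of $C_Q$:
$$K(Q)=\{(x,y):x\ge C_Q(y-x)\}.$$
This is a closed convex subset of the nonnegative quadrant, and it is closed under increasing either coordinate. It meets the axes in the rays starting at $(\hat u,0)$ and $(0,\hat v)$. We have $K(qQ)=qK(Q)$, and $Q\preceq P$ if and only if $K(Q)\supseteq K(P)$. Also,
$$\operatorname{var}Q=2\int\big(C_Q(t)-(-t)^+\big)\,dt=2\operatorname{area}\big(\mathbb R_+^2\setminus K(Q)\big).$$

Conversely, let $Z\subset\mathbb R_+^2$ be finite and contain a point on each axis. Then $\operatorname{conv}Z+\mathbb R_+^2=K(Q)$ for a centered distribution $Q=Q[Z]$, the second derivative of the corresponding piecewise linear function. Each vertex $(x,y)$ gives an atom at $y-x$.

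On $[-\hat u,\hat v]$ we have $(t+\hat u)(t-w)\le(\hat u+\hat v)(t-w)^+$ for every $w$. Taking expectations with $w=y-x$ gives
$$\operatorname{var}Q\le\hat uy+\hat vx\qquad\text{for all }(x,y)\in K(Q). \tag{2}$$
In particular, $\operatorname{var}Q\le\hat u\hat v$.

Call $(u,v,\psi)$ *admissible* if $0<u\le\alpha$, $0<v\le\beta$, $uv\ge1$ and $0\le\psi\le1$. Put
$$p_\psi=\Big(\frac\psi v,\frac{1-\psi}u\Big),\qquad w=\frac{1-\psi}u-\frac\psi v.$$
For $\psi\le\psi'$, let $T(u,v,\psi,\psi')=Q[\{(u,0),p_{\psi'},p_\psi,(0,v)\}]$. The two middle points lie on the line $vx+uy=1$ and the outer points lie on or above it, so the four form a convex chain. Adding the areas of the three triangles with a vertex at the origin, we get
$$\operatorname{var}T(u,v,\psi,\psi')=1-(\psi'-\psi)\Big(1-\frac1{uv}\Big). \tag{3}$$

Thus $P(u,v,\psi):=T(u,v,\psi,\psi)$ belongs to $\mathcal P_1$, and its atoms lie in $\{-u,w,v\}$. Every member of $\mathcal P_1$ with at most three atoms has this form, because a chain $(u,0),(x,y),(0,v)$ gives variance $uy+vx$.

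We say that a centered $Q$ *serves* $(u,v,\psi)$ if $Q\preceq P(u,v,\psi)$. This means that $K(Q)$ contains $(u,0)$, $(0,v)$ and $p_\psi$, or equivalently,
$$\operatorname{supp}Q\subseteq[-u,v]\quad\text{and}\quad C_Q(w)\le\psi/v. \tag{4}$$

**Proposition 2.1.** *A finite family of distributions on $[-\alpha,\beta]$ is a $\theta$-family if and only if every member is centered with variance at least $\theta$, and every admissible triple is served by some member. The number $N(\theta)$ depends on $\alpha$ and $\beta$ only through $R$.*

**Proof.** The left inequality in (1), applied to $\pm t$ and $t^2$, forces the stated mean and variance. Conversely, a centered $Q$ with variance at least $\theta$ dominates a contraction $qQ\in\mathcal P_\theta$, so $E^Qf\ge G_\theta(f)$.

If every triple is served, the right inequality follows from the three-atom property. Conversely, apply that inequality to
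$$f_n(t)=(t-w)^++n\operatorname{dist}(t,[-u,v]),$$
for which $G_1(f_n)\le\psi/v$. Since the family is finite, some member has $E^Qf_n\le\psi/v$ for infinitely many $n$. That member satisfies (4).

Finally, the map $(x,y)\mapsto(cx,y/c)$ preserves area and inclusion. It carries the covering problem for $(\alpha,\beta)$ to that for $(c\alpha,\beta/c)$. □

It follows that $N$ is nondecreasing in $\theta$. By (2), a member of a $\theta$-family that serves $(u,v,\psi)$ satisfies
$$\hat u\le u,\qquad\hat v\le v,\qquad(1-\psi)\frac{\hat u}u+\psi\frac{\hat v}v\ge\theta. \tag{5}$$

## 3. The number of approximating distributions

Edirisinghe's distribution $D(1/\beta,1/\alpha)$ serves every triple, so $N(\theta)=1$ for $\theta\le1/R$. Our main univariate result covers all remaining cases.

**Theorem 3.1.** *Let $1/R<\theta<1$, and define*
$$\Phi=\begin{cases}\min\Big\{\Lambda^2,\ \dfrac{\Lambda}{\log(1/(2\theta))}\Big\},&\theta<1/2,\\[3mm]\Big(1-\dfrac1R\Big)\dfrac{\Lambda^2}{(1-\theta)^3},&\theta\ge1/2.\end{cases}$$
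*Then*
$$\Phi/1728\le N(\theta)\le512\,\Phi. \tag{6}$$
*The upper bound is achieved by explicit distributions with at most four atoms. Moreover,*
$$N(\theta)\ge\Big\lceil\frac{\Lambda}{\log(1/\theta)}\Big\rceil, \tag{7}$$
*and, if $\theta<1/2$, two-point distributions give*
$$N(\theta)\le\Big\lceil\frac{\log(2R)}{\log(1/(2\theta))}\Big\rceil. \tag{8}$$

The value $1/2$ comes from the following lemma. We state it for general $\tau$ for use in §5.

**Lemma 3.1.** *Let $1/2\le\tau<1$ and $\kappa=2-1/\tau$.*

*(a) For every admissible triple there are $D,S\in\mathcal P_\tau$, with two and at most three atoms respectively, such that the mixture $(1-\kappa)D+\kappa S$ serves the triple. In particular, every triple is served by a two-point distribution of variance $1/2$.*

*(b) For $0<\theta<\tau$, there is a set of $\lceil\log(R/\tau)/\log(\tau/\theta)\rceil$ two-point members of $\mathcal P_\theta$ such that every two-point member of $\mathcal P_\tau$ dominates one of them.*

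**Proof.** (a) Let $D_1=D(\tau/v,v)$ and $D_2=D(u,\tau/u)$. Both are supported in $[-u,v]$. By (4), we may take $D=S=D_1$ if $w\le-\tau/v$, and $D=S=D_2$ if $w\ge\tau/u$.

Suppose now that $-\tau/v<w<\tau/u$, and put
$$g(t)=(u+v)(t-w)^+-(t+u)(t-w).$$
This function vanishes at $-u$, $w$ and $v$. Since $(u+v)\psi/v=1-uw$, a centered $Q$ on $[-u,v]$ satisfies (4) exactly when $\operatorname{var}Q+E^Qg\le1$.

Let $S$ give $-u,w,v$ the respective masses
$$\frac{\tau+vw}{(u+w)(u+v)},\qquad\frac{uv-\tau}{(u+w)(v-w)},\qquad\frac{\tau-uw}{(v-w)(u+v)}.$$
Then $S\in\mathcal P_\tau$ and $E^Sg=0$. Direct evaluation gives
$$E^{D_1}g=\frac{(uv-\tau)(\tau+vw)}{v^2+\tau},\qquad E^{D_2}g=\frac{(uv-\tau)(\tau-uw)}{u^2+\tau}.$$
The average of these two numbers, with weights proportional to $u(v^2+\tau)$ and $v(u^2+\tau)$, is $\tau(uv-\tau)/(uv+\tau)<\tau$. Choose $D\in\{D_1,D_2\}$ with $E^Dg<\tau$. The mixture $Q$ then satisfies
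$$\operatorname{var}Q+E^Qg\le\tau+(1-\kappa)\tau=1.$$

(b) The two-point members of $\mathcal P_\tau$ are $D(u,\tau/u)$ with $\tau/\beta\le u\le\alpha$. Put $u_j=(\tau/\beta)(\tau/\theta)^j$ for $j\ge0$. If $u_j\le u\le u_{j+1}$, then $\theta/u_j\le\tau/u$, so $D(u_j,\theta/u_j)\preceq D(u,\tau/u)$. The stated number of intervals $[u_j,u_{j+1}]$ covers $[\tau/\beta,\alpha]$. □

**Proof of Theorem 3.1.** Lemma 3.1 with $\tau=1/2$ gives (8). We need one more construction and three lower bounds. Put $\varepsilon=1-\theta$, and note that $\varepsilon<1-1/R\le\Lambda$.

*Step 1. A four-point family.* Let
$$q=e^{-\varepsilon/3},\qquad n=\lceil3\Lambda/\varepsilon\rceil,\qquad m=\lceil3(1-1/R)/\varepsilon\rceil.$$
Put $u_i=\alpha q^i$ and $v_j=\beta q^j$ for $0\le i,j<n$. Take all the distributions
$$q\,T\big(u_i,v_j,l/m,(l+1)/m\big),\qquad u_iv_j\ge1,\quad0\le l<m.$$
By (3), each has variance at least $q^2(1-\varepsilon/3)\ge\theta$.

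Given an admissible triple, choose $i,j,l$ with $qu_i\le u\le u_i$, $qv_j\le v\le v_j$ and $l\le m\psi\le l+1$. The corresponding set $K$ contains $(qu_i,0)$, $(0,qv_j)$ and $q(\psi/v_j,(1-\psi)/u_i)$. These points lie coordinatewise below $(u,0)$, $(0,v)$ and $p_\psi$, so the triple is served. Hence
$$N(\theta)\le n^2m\le64(1-1/R)\Lambda^2/\varepsilon^3. \tag{9}$$

*Step 2. A length bound.* Consider the triples with $v=1/u$, for which $\log u$ ranges over an interval of length $\Lambda$. A member can serve such a triple only if $\hat u\le u\le1/\hat v$. Since $\hat u\hat v\ge\theta$, this range has logarithmic length at most $\log(1/\theta)$. This proves (7).

*Step 3. An area bound.* Let $1/4\le\theta\le1/2$ and $\delta=1-2\theta$. This step does not use $\theta>1/R$. Fix $\psi=1/2$. The admissible points $(\log u,\log v)$ form a right triangle with legs of length $\Lambda$.

For a given member, put $s=\log(u/\hat u)$ and $t=\log(v/\hat v)$. By (5), the points it serves satisfy $s,t\ge0$ and $e^{-s}+e^{-t}\ge1-\delta$. If $s\le t$, then $s\le\log4$, and so
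$$s\le2(1-e^{-s})\le2(\delta+e^{-t}).$$
Integrate over $t$, which lies in an interval of length at most $\Lambda$, and treat $t\le s$ symmetrically. The member serves an area of at most $4(1+\delta\Lambda)$. Therefore
$$N(\theta)\ge\frac{\Lambda^2}{8(1+\delta\Lambda)}. \tag{10}$$

*Step 4. A volume bound.* Let $\varepsilon\le1/6$. The admissible points $(\log u,\log v,\psi)$ with $uv\ge\sqrt R$ and $1/3\le\psi\le2/3$ have volume $\Lambda^2/24$.

If a given member serves such a point, (5) gives $\hat u/u,\hat v/v\in[1-3\varepsilon,1]$. This confines $(\log u,\log v)$ to a square of side $6\varepsilon$. If the member serves both $(u,v,\psi)$ and $(u,v,\psi')$ with $\psi\le\psi'$, then it is dominated by $T(u,v,\psi,\psi')$. By (3),
$$\psi'-\psi\le\frac{\varepsilon}{1-R^{-1/2}}\le\frac{2\varepsilon}{1-1/R}.$$
Each member thus serves a volume of at most $72\varepsilon^3/(1-1/R)$, and $N(\theta)\ge\Phi/1728$.

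*Step 5. Conclusion.* For $\theta\ge1/2$, the upper bound in (6) follows from (9). The lower bound is Step 4 if $\varepsilon\le1/6$. Otherwise (10) gives $N(\theta)\ge N(1/2)\ge\Lambda^2/8\ge\Phi/1728$.

For $\theta<1/2$, put $h=\log(1/(2\theta))$. Here $R>2$ and $h<\Lambda$. Inequality (8) gives $N(\theta)\le3\Lambda/h$, and (9) gives $N(\theta)\le N(1/2)\le512\Lambda^2$. If $\theta\ge1/4$, then $\delta\le h$, and (10) gives $N(\theta)\ge\Phi/16$. If $\theta<1/4$, then $\log(1/\theta)\le2h$, and (7) gives $N(\theta)\ge\Phi/2$. □

Let $\theta_k=\sup\{\theta:N(\theta)\le k\}$ be the fraction of the variance that $k$ distributions can retain. Inverting (6)–(8) yields the following.

**Corollary 3.1.** *For every $k\ge1$,*
$$\tfrac12(2R)^{-1/k}\le\theta_k\le R^{-1/k}.$$
*For fixed $R>1$, the loss $1-\theta_k$ has order $k^{-1/3}$ as $k\to\infty$. In particular, no finite family is sharp for all convex functions.*

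For comparison, the distributions defining $L_1(y)$ and $L_1'(y)$ in [2, Theorem 3.1] have variances $1/(\alpha y)$ and $(y+1/\beta)/(\alpha+\beta)$, where $y\ge1/\alpha$. The product of these variances is at most $1/R$. At $f(t)=t^2$, that four-distribution bound is therefore at most $R^{-1/2}$, however its parameters are chosen. Four two-point distributions from Lemma 3.1 retain $\frac12(2R)^{-1/4}$, which is larger as soon as $R>32$.

## 4. Optimal families

We can remove the constants in two cases. The first is that of two distributions, the size used in [2, Corollary 3.2]. As in that paper, let $A=-1/\beta$ and $B=1/\alpha$ be the atoms of Edirisinghe's distribution.

**Theorem 4.1.** *We have*
$$\theta_2=\frac{1+\sqrt R}{2R}.$$
*An optimal pair consists of the centered distributions of variance $\theta_2$ on*
$$\Big\{A,\ \frac{A+B}2,\ \sqrt R\,B\Big\}\qquad\text{and}\qquad\Big\{\sqrt R\,A,\ \frac{A+B}2,\ B\Big\}.$$

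**Proof.** By the map in Proposition 2.1, we may take $\alpha=\beta=r=\sqrt R$. Put $z_\psi=(\psi/r,(1-\psi)/r)$. The stated distributions become
$$Q_1=Q[\{(1/r,0),z_{1/2},(0,1)\}],\qquad Q_2=Q[\{(1,0),z_{1/2},(0,1/r)\}].$$
Each has variance $(1+r)/(2r^2)$.

Take an admissible triple, so that $u,v\in[1/r,r]$. If $u\le1$, then $v\ge1$, and $K(Q_1)$ contains $(u,0)$, $(0,v)$, $(1/v,0)$ and $(0,1/u)$. It therefore contains $p_\psi$ too. The case $v\le1$ is symmetric. If $u,v\ge1$, both sets contain $(u,0)$ and $(0,v)$, and $p_\psi\ge z_\psi$. The point $z_\psi$ lies in $K(Q_1)$ if $\psi\ge1/2$, and in $K(Q_2)$ otherwise. So every triple is served.

Conversely, let $K_1,K_2$ come from a two-member $\theta$-family with $\theta>1/R$. Among the triples with $v=1/u$, no member serves both $u=1/r$ and $u=r$, since its variance would then be at most $1/R$. The served sets are closed and cover $[1/r,r]$, so both members serve some $u=s$. After relabeling,
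$$(1/r,0),\,(0,1/s)\in K_1,\qquad(s,0),\,(0,1/r)\in K_2.$$

The triples $(r,r,\psi)$ show that $K_1\cup K_2$ covers the segment from $z_1\in K_1$ to $z_0\in K_2$. Hence some $z_\psi$ lies in both sets. By (2),
$$R\theta-1\le\psi(r/s-1),\qquad R\theta-1\le(1-\psi)(rs-1).$$
The product of the right sides is at most $\frac14\big(r^2+1-r(s+1/s)\big)\le\frac14(r-1)^2$. Thus $R\theta\le(1+r)/2$. □

**Example 4.1.** Take support $[0,6]$, mean $4$ and variance $4$, as in [2, Example 4.1]. Then $R=2$, and the optimal pair is supported on $\{2,\,7/2,\,4+\sqrt2\}$ and $\{4-2\sqrt2,\,7/2,\,5\}$. For $f(t)=t^2$ it gives $17+\sqrt2\approx18.41$. The optimized bounds in [2] are $18.37$ with two distributions and $18.43$ with four. Optimality here refers to the uniform guarantee (1); another pair may be better for a particular $f$.

The second case is that of a long interval, where the two-point families of §3 are asymptotically optimal.

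**Theorem 4.2.** *For fixed $0<\theta<1/2$,*
$$\lim_{R\to\infty}\frac{N(\theta)}{\log R}=\frac1{\log(1/(2\theta))}.$$

**Proof.** By (8), only the lower bound is needed. Take a $\theta$-family of size $N$ and consider the triples with $\psi=1/2$. In the coordinates $x=\log u$ and $y=-\log v$, these are the pairs $y\le x$ in an interval of length $\Lambda$.

For member $j$, put $x_j=\log\hat u_j$ and $y_j=-\log\hat v_j$. Then $x_j-y_j\ge-c$, where $c=\log(1/\theta)$. Fix $0<\eta<\theta$, and set $M=\log(1/\eta)$ and $h=\log(1/(2\theta-\eta))$. If member $j$ serves $(x,y)$, then (5) gives $x_j\le x$, $y\le y_j$ and $e^{x_j-x}+e^{y-y_j}\ge2\theta$. Consequently,
$$x\in[x_j,x_j+h],\quad\text{or}\quad y\in[y_j-h,y_j],\quad\text{or}\quad(x-x_j,\,y_j-y)\in[0,M]^2. \tag{11}$$

*Choice of scale.* Let $W_0$ be large in terms of $\theta$ and $\eta$. The intervals $(\eta W,W]$ with $W=W_0\eta^{-i}$ and $0\le i<\lceil1/\eta\rceil$ are disjoint. Choose such a $W$ for which at most $\eta N$ members have $x_j-y_j\in(\eta W,W]$, and call those members *long*.

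Place $\lfloor\Lambda/(W+2c)\rfloor$ windows of length $W$ in the interval, separated by gaps of length $2c$. Say that a member *belongs* to a window $J$ if it serves a pair in $J\times J$. In that case $x_j-y_j\le W$, and $x_j$ lies within $c$ of $J$. So each member belongs to at most one window.

*One window.* Translate a window to $[0,W]$. Suppose that $n$ members belong to it, of which $l$ are long. Let $X$ be the part of the window outside their intervals $[x_j,x_j+h]$, and let $Y$ be the part outside their intervals $[y_j-h,y_j]$.

By continuity, there is $s\in[0,W]$ for which $X\cap[s,W]$ and $Y\cap[0,s]$ have the same measure $\lambda$. By (11), the product of these two sets is covered by $n$ squares of side $M$. Hence $\lambda\le M\sqrt n$.

Suppose a member's $x$-interval meets $[s,W]$ and its $y$-interval meets $[0,s-\eta W-3h]$. Then $x_j-y_j>\eta W$, so the member is long. Adding the lengths of these two ranges, the second of which may be empty, we obtain
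$$(1-\eta)W-3h\le2M\sqrt n+h(n+l).$$
Since $2M\sqrt n\le\eta n+M^2/\eta$, a sufficiently large $W_0$ ensures that
$$(h+\eta)n+hl\ge(1-2\eta)(W+2c).$$

*Summation.* Adding over the windows gives
$$(h+\eta+h\eta)N\ge(1-2\eta)(\Lambda-W-2c).$$
Here $W$ is bounded independently of $R$. Let $R\to\infty$, and then $\eta\to0$. □

## 5. Independent components

Let $\xi$ now have $d$ independent components, each centered and supported in $[-\alpha,\beta]$. Their distributions may differ. Define $G_\tau(f)$ by minimizing over all products of members of $\mathcal P_\tau$. Let $N_d(\theta)$ be the least size of a family of distributions on $[-\alpha,\beta]^d$ that satisfies (1). Its members need not be product measures.

The left inequality in (1) forces every marginal of every member to be centered with variance at least $\theta$. Conversely, it holds when each member is a product of such marginals.

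Given $\theta$-families in dimensions $d$ and $e$, the set of all products $Q\otimes Q'$ of their members is a $\theta$-family. To see this, apply (1) to each block of variables in turn, integrating out the other block. Thus $N_{d+e}\le N_dN_e$, and Fekete's lemma shows that
$$\nu(\theta)=\lim_{d\to\infty}N_d(\theta)^{1/d}$$
exists. Dokov and Morton [2, Theorem 5.1] use the Cartesian product of $d$ univariate families. We show that such products are optimal for small improvements on Edirisinghe's bound, but not in general.

**Theorem 5.1.** *For $0<\theta<1$,*
$$\Big\lceil\frac\Lambda{\log(1/\theta)}\Big\rceil^d\le N_d(\theta)\le N(\theta)^d.$$
*In particular, $N_d(\theta)=1$ for $\theta\le1/R$, and $N_d(\theta)=2^d$ for $1/R<\theta\le(1+\sqrt R)/(2R)$.*

**Proof.** The upper bound was just shown. The lower bound is a fooling-set argument, as in communication complexity [8]. Let $k=\lceil\Lambda/\log(1/\theta)\rceil$, and suppose $k\ge2$. Choose $k$ points of $[1/\beta,\alpha]$ whose successive ratios exceed $1/\theta$.

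For each choice of $u_1,\dots,u_d$ among these points, the distance to the box $\prod_i[-u_i,1/u_i]$ is a convex function with $G_1=0$. So some member is supported in that box. A member supported in two such boxes would have a marginal supported in $[-u,1/u']$ with $u/u'<\theta$, and hence with variance below $\theta$. There are therefore at least $k^d$ members. The last assertion follows from Theorem 4.1. □

**Theorem 5.2.** *Fix $0<\theta<1$, and let $\gamma=\max\{1,\,3-1/\theta\}$. For every $\eta>0$ there are positive constants $c,C,R_0$, depending only on $\theta$ and $\eta$, such that*
$$c\,\Lambda^{\gamma-\eta}\le\nu(\theta)\le C\Lambda^{\gamma+\eta}\qquad\text{whenever }R\ge R_0.$$

**Proof.** *Upper bound.* We discard the atypical terms of a product mixture, as in source coding [1], and restore validity by a contraction.

Choose $\max\{\theta,1/2\}<\theta'<\tau<1$ so that $\kappa=2-1/\tau$ satisfies $1+\kappa\le\gamma+\eta/2$. Lemma 3.1(b) gives a set $\mathcal A$ of $O(\Lambda)$ distributions such that every two-point member of $\mathcal P_\tau$ dominates one of them. Step 1 in §3, rescaled to variance $\tau$, gives a set $\mathcal B$ of $O(\Lambda^2)$ distributions that does the same for members of $\mathcal P_\tau$ with at most three atoms. We take all these distributions centered with variance at least $\theta'$.

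Let $I$ be a random subset of $\{1,\dots,d\}$ that contains each index independently with probability $\kappa$. Put $m=(\kappa+\eta/2)d$ and $\rho=\Pr(|I|\le m)$, so that $\rho\to1$ as $d\to\infty$. Let $\mathcal Q$ consist of the contractions $\rho(Q_1\otimes\dots\otimes Q_d)$ in which at most $m$ factors are taken from $\mathcal B$ and the rest from $\mathcal A$. Then
$$|\mathcal Q|\le C^d\Lambda^{d+m}\le(C\Lambda^{\gamma+\eta})^d.$$
Every marginal variance is at least $\rho^2\theta'$, which exceeds $\theta$ for large $d$.

It remains to prove the right inequality in (1). Subtracting an affine function, assume $f\ge0$ and $f(0)=0$. Minimizing over one marginal at a time shows that $G_1(f)$ is attained by a product of distributions $P_i$ with at most three atoms. By Lemma 3.1(a), each $P_i$ dominates a mixture $(1-\kappa)D_i+\kappa S_i$ with $D_i\in\mathcal A$ and $S_i\in\mathcal B$.

Let $Q_I$ be the product with factors $S_i$ for $i\in I$ and $D_i$ otherwise. Products preserve convex order, so
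$$G_1(f)\ge E_I\,E^{Q_I}f\ge\rho\min_{|I|\le m}E^{Q_I}f\ge\min_{|I|\le m}E^{Q_I}f(\rho\xi)\ge L_{\mathcal Q}(f).$$
The second inequality uses $f\ge0$, and the third uses $f(\rho x)\le\rho f(x)$.

*Lower bound.* For $\theta\le1/2$, use Theorem 5.1. Let $\theta>1/2$, and assume by reflection that $\alpha\le\beta$. Fix $0<\varphi<\theta$ and $M\ge4/(\theta-\varphi)$. Put $n=\lfloor\Lambda/(3\log M)\rfloor$, which is positive for large $R$, and let
$$U=\{\alpha M^{-j}:n<j\le2n\},\qquad V=\{\beta M^{-j}:1\le j\le n\}.$$
Every $(u,v)\in U\times V$ has $uv\ge1$ and $u\le v/M$. Complete it to an admissible triple with $\psi=(1-\varphi)v/(u+v)$. Then $w=\varphi/u$ and $\psi\le1-\varphi$.

Choose such a triple for each component, in any of the $n^{2d}$ possible ways. Apply (1) to $\sum_iv_i(\xi_i-w_i)^+$ plus arbitrarily large multiples of the distance to $\prod_i[-u_i,v_i]$. As in Proposition 2.1, some member is supported in this box and has marginals $Q_i$ satisfying
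$$\sum_i\zeta_i\le(1-\varphi)d,\qquad\zeta_i:=v_iC_{Q_i}(w_i). \tag{12}$$
Assign the choice to that member. Inequality (2), at the boundary point of $K(Q_i)$ with $y-x=w_i$, gives
$$\theta\le\varphi\frac{\hat u_i}{u_i}+\Big(\frac1M+\frac{\hat v_i}{v_i}\Big)\zeta_i. \tag{13}$$

Call $u_i$ *matched* if $\hat u_i\le u_i<M\hat u_i$, and likewise for $v_i$. The grids have ratio $M$, so the member determines the value of each matched parameter. Let $k_i\in\{0,1,2\}$ count the unmatched parameters of component $i$. We claim that
$$(1+1/M)\zeta_i\ge\theta-\varphi+k_i\varphi(1-1/M).$$
If $v_i$ is matched, this follows directly from (13). If it is not, (13) gives $\zeta_i\ge M(\theta-\varphi)/2\ge2$, which is stronger. Summing and using (12), we obtain
$$\sum_ik_i\le\mu d,\qquad\mu=\frac{1-\theta+1/M}{\varphi(1-1/M)}.$$

There are at most $4^d$ possible sets of unmatched positions. So at most $4^dn^{\mu d}$ choices are assigned to one member, and $N_d(\theta)\ge(n^{2-\mu}/4)^d$. Taking $\varphi$ close to $\theta$ and then $M$ large makes $2-\mu\ge3-1/\theta-\eta$. □

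If a Cartesian product of univariate families is a $\theta$-family, then so is each factor, as one sees by testing functions of one variable. For $\theta\ge1/2$, such a product therefore has at least $(\Lambda^2/8)^d$ members, by (10). Since $\gamma<2$, Theorem 5.2 has the following consequence.

**Corollary 5.1.** *Fix $1/2\le\theta<1$ and a sufficiently large $R$. Every $\theta$-family that is a Cartesian product of univariate families is larger than the optimum by a factor that grows exponentially in $d$.*

## 6. Summary

We have determined, within absolute constants, how many fixed distributions a univariate second-order lower bound needs in order to retain a given fraction of the variance. Below one half, a geometric sequence of two-point distributions is asymptotically optimal as the interval grows. From one half on, the order of the count rises from $\log R$ to $(\log R)^2$. With many independent components, this jump is replaced by the continuous exponent $\max\{1,3-1/\theta\}$ per component.

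These results count distributions, and hence scenario problems, rather than evaluations of $f$. We have not determined $\theta_k$ exactly for $k\ge3$, nor the leading constant of $N(\theta)$ for $\theta\ge1/2$.
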